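# A Short Proof of the Surrogate Variable Criterion for Total Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the treatment or the response in a Gaussian path model is unobserved, and that surrogate variables are measured in its place. Kuroki, Cai and Motogaito (2005) gave a graphical criterion under which the covariances between the unobserved and the observed variables are determined up to a common sign. This paper derives their theorem from a single regression, that of the unobserved variable on the observed ones. The proof needs no matrix inversion identity, square root or choice of signs, and it gives a rational formula. We also show that a non-vanishing condition used tacitly in the original proof cannot be dropped.

## 1 INTRODUCTION

### 1.1 BACKGROUND

The back door criterion (Pearl, 2000) and conditional instrumental variables (Brito and Pearl, 2002) express a total effect through covariances involving the treatment and the response. When one of these two, say $Y$, is unobserved, its covariances $\Sigma_{sy}$ with the observed variables $\boldsymbol S$ must first be recovered. Theorem 1 of Kuroki, Cai and Motogaito (2005), hereafter KCM, gives separation conditions under which $\Sigma_{sy}\Sigma_{ys}$ is identifiable. Their other results are deduced from it.

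The theorem builds on work on single factor models by Stanghellini (1997) and Vicard (2000). Stanghellini and Wermuth (2005) gave closely related criteria for path models with one hidden variable, and Leung, Drton and Hara (2016) review and extend this line of work. Following its method, KCM condition on $Y$ and derive a decomposition $\Sigma_{ss}^{-1}=\Sigma_{ss\cdot y}^{-1}-\boldsymbol\lambda\boldsymbol\lambda'$. They then solve for $\boldsymbol\lambda$ up to sign, and invert again to return to covariances.

In this paper we condition on $\boldsymbol S$ instead, and take as unknowns the coefficients and the residual variance in the regression of $Y$ on $\boldsymbol S$. Both the target and the constraints can be written down directly in these unknowns, in a form that does not depend on the scale or sign of $Y$. Thus one coefficient can be set to one, after which each remaining unknown is found by a division.

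### 1.2 PROBLEM DESCRIPTION

A small instance is shown in Fig. 1, where the response $Y$ is unobserved and $U$ and $W$ are its surrogates.

```
    Z ------> Y ------> U
    |       ^  \
    v      /    v
    X ----'      W
```

Fig. 1: A path diagram with an unobserved response

The total effect $\tau_{yx}$ is the coefficient of $X$ in the regression of $Y$ on $X$ and $Z$. Replacing $Y$ by $-Y$ leaves the observed distribution unchanged, so at best $\tau_{yx}^2$ can be identified. The problem is to recover the products $\sigma_{xy}^2$, $\sigma_{xy}\sigma_{zy}$ and $\sigma_{zy}^2$ on which it depends.

## 2 PRELIMINARIES

### 2.1 PATH DIAGRAM

**DEFINITION 1 (PATH DIAGRAM)**

A path diagram is a directed acyclic graph $G$ of random variables, each of which equals a linear combination of its parents, with non-zero coefficients, plus an error. The errors are independent and normal, with positive variances. □

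As in KCM, all variables have mean 0 and variance 1. Unobserved confounders are counted as vertices of $G$.

We write $\sigma_{xy\cdot z}$ and $\Sigma_{xy\cdot z}$ for conditional covariances given $\boldsymbol Z$, and put $\beta_{yx\cdot z}=\sigma_{xy\cdot z}/\sigma_{xx\cdot z}$. The observed variables form a column vector $\boldsymbol S$, and $\sigma^{ij}$ is the entry of $\Sigma_{ss}^{-1}$ belonging to $S_i$ and $S_j$. A quantity is *identifiable* if it is determined by $\Sigma_{ss}$. The *total effect* $\tau_{yx}$ is obtained by multiplying the coefficients along each directed path from $X$ to $Y$ and adding the results.

### 2.2 SEPARATION

**DEFINITION 2 (MORAL GRAPH)**

The moral graph of a set $\boldsymbol A$ is formed by restricting $G$ to $\boldsymbol A$ and its ancestors, joining any two vertices with a common child there, and dropping all directions. A set separates two others if it meets every path between them. □

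The only graphical result needed for Theorem 1 is the Markov property (Lauritzen, 1996, Corollary 3.23): if $\boldsymbol A,\boldsymbol B,\boldsymbol C$ are disjoint and $\boldsymbol C$ separates $\boldsymbol A$ from $\boldsymbol B$ in the moral graph of $\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C$, then $\boldsymbol A$ and $\boldsymbol B$ are conditionally independent given $\boldsymbol C$.

## 3 IDENTIFIABILITY CRITERIA

**THEOREM 1 (KCM)**

Let $Y$ be unobserved, and let the disjoint union $\boldsymbol S=\{X,U,W\}\cup\boldsymbol T\cup\boldsymbol Z$ be observed. Assume that, in the moral graph of $\boldsymbol S\cup\{Y\}$:

(i) $X$, $U$ and $W$ are separated from one another by $\{Y\}\cup\boldsymbol T\cup\boldsymbol Z$;

(ii) if $\boldsymbol T\ne\emptyset$, a non-empty set $\boldsymbol R_1\subseteq\{X,U,W\}$ is separated from $\boldsymbol T$ by $(\{Y,X,U,W\}\cup\boldsymbol Z)\setminus\boldsymbol R_1$;

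(iii) if $\boldsymbol Z\ne\emptyset$, a non-empty set $\boldsymbol R_2\subseteq\{X,U,W\}\cup\boldsymbol T$ is separated from $\boldsymbol Z$ by $(\{Y,X,U,W\}\cup\boldsymbol T)\setminus\boldsymbol R_2$.

Assume also that:

(a) $\sigma^{xu}$, $\sigma^{xw}$ and $\sigma^{uw}$ are non-zero;

(b) if $\boldsymbol Z\neq\emptyset$ and $\boldsymbol R_2\subseteq\boldsymbol T$, then $\sigma^{rq}\ne0$ for some $R\in\boldsymbol R_1$ and $Q\in\boldsymbol R_2$.

Then $\Sigma_{sy}\Sigma_{ys}$ is identifiable, and is a rational function of $\Sigma_{ss}$. □

KCM state (a) and use (b) without stating it. When $\boldsymbol R_2=\boldsymbol T$, they divide by $\boldsymbol\lambda_5'\boldsymbol\lambda_5$, where $\boldsymbol\lambda_5$ is a non-zero multiple of $(\sigma^{rq})_{Q\in\boldsymbol T}$ for an $R\in\boldsymbol R_1$. This division is possible exactly when (b) holds. We show after the proof that the theorem is false without (b).

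**PROOF OF THEOREM 1**

Regress $Y$ on $\boldsymbol S$, so that $Y=\boldsymbol b'\boldsymbol S+e$ with $e\sim N(0,v)$ independent of $\boldsymbol S$ and $v>0$. Since $\Sigma_{sy}=\Sigma_{ss}\boldsymbol b$ and $1=\sigma_{yy}=v+\boldsymbol b'\Sigma_{ss}\boldsymbol b$,

$$\Sigma_{sy}\Sigma_{ys}=\frac{\Sigma_{ss}\boldsymbol b\,\boldsymbol b'\Sigma_{ss}}{v+\boldsymbol b'\Sigma_{ss}\boldsymbol b}.\tag{1}$$

Up to an additive constant, the logarithm of the joint density $f(\boldsymbol s)f(y\mid\boldsymbol s)$ is

$$-\frac12\,\boldsymbol s'\Sigma_{ss}^{-1}\boldsymbol s-\frac{(y-\boldsymbol b'\boldsymbol s)^2}{2v}.$$

If one of (i)–(iii) separates $S_i$ from $S_j$, then by the Markov property the density is the product of a factor free of $s_i$ and a factor free of $s_j$. Hence the coefficient of $s_is_j$ above is zero:

$$b_ib_j=-v\,\sigma^{ij}\qquad\text{for every such pair.}\tag{2}$$

By (a) and (2), $b_x$, $b_u$ and $b_w$ are non-zero. If $\boldsymbol Z\neq\emptyset$, then also $b_q\ne0$ for some $Q\in\boldsymbol R_2$, because either $\boldsymbol R_2$ contains one of $X,U,W$, or (b) and (2) apply.

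Both (1) and (2) remain true when $(\boldsymbol b,v)$ is replaced by $(\boldsymbol b/b_x,\,v/b_x^2)$, so we may assume $b_x=1$. Then (2) gives $b_u=-v\sigma^{xu}$ and $b_w=-v\sigma^{xw}$. Substituting these into $b_ub_w=-v\sigma^{uw}$ and cancelling $v$, we obtain

$$v=-\frac{\sigma^{uw}}{\sigma^{xu}\sigma^{xw}}.\tag{3}$$

This determines $v$, $b_u$ and $b_w$. The remaining coefficients follow from $b_j=-v\sigma^{ij}/b_i$, first for $S_j\in\boldsymbol T$ with any $S_i\in\boldsymbol R_1$, and then for $S_j\in\boldsymbol Z$ with $S_i=Q$. Thus the right-hand side of (1) is a rational function of $\Sigma_{ss}$. Q.E.D.

As an example, Fig. 1 satisfies (i)–(iii) with $\boldsymbol T=\emptyset$ and $\boldsymbol R_2=\{U\}$. Formula (1) applies with $v$ from (3) and

$$(b_x,b_u,b_w,b_z)=\left(1,\ \frac{\sigma^{uw}}{\sigma^{xw}},\ \frac{\sigma^{uw}}{\sigma^{xu}},\ \frac{\sigma^{uz}}{\sigma^{xu}}\right).$$

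Next, we show that (b) cannot be omitted. Let $Z,E,\epsilon_x,\epsilon_u,\epsilon_w,\epsilon_t$ be independent standard normal variables. For $0<\theta<\pi/4$, put

$$Y=Z\sin\theta+E\cos\theta,\qquad X=\frac{Y/\cos\theta+(1-\tan\theta)Z+\epsilon_x}{\sqrt3},\qquad T=\frac{X+\epsilon_t}{\sqrt2},$$

and define $U$ and $W$ in the same way as $X$, with errors $\epsilon_u$ and $\epsilon_w$. All these models have unit variances and the same path diagram. The diagram satisfies (i). Since $X$ is the only neighbour of $T$, it also satisfies (ii) and (iii) with $\boldsymbol R_1=\{U\}$ and $\boldsymbol R_2=\{T\}$.

We have $X=(Z+E+\epsilon_x)/\sqrt3$, and likewise for $U$ and $W$, so the observed distribution does not depend on $\theta$. Its density is $f(z)f(x,u,w\mid z)f(t\mid x)$. The middle factor has covariance matrix $(I+J)/3$, where $J$ is the $3\times3$ matrix of ones, and the inverse of this matrix is $3I-3J/4$. Hence $\sigma^{xu}=\sigma^{xw}=\sigma^{uw}=-3/4$, and (a) holds. Nevertheless, the entry $\sigma_{zy}^2=\sin^2\theta$ of $\Sigma_{sy}\Sigma_{ys}$ varies with $\theta$.

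For completeness, we recall how KCM pass from Theorem 1 to total effects. For $\boldsymbol C\subset\boldsymbol S$ and $A\in\boldsymbol S\setminus\boldsymbol C$, both

$$\sigma_{ay\cdot c}^2=(\sigma_{ay}-\Sigma_{ac}\Sigma_{cc}^{-1}\Sigma_{cy})^2\quad\text{and}\quad\sigma_{yy\cdot c}=1-\Sigma_{yc}\Sigma_{cc}^{-1}\Sigma_{cy}\tag{4}$$

involve $\Sigma_{sy}$ only through products of two of its entries, and so are identifiable. The square of a total effect is therefore identifiable whenever the effect is given by one of the following formulas:

- the back door formula $\tau_{yx}=\sigma_{xy\cdot c}/\sigma_{xx\cdot c}$, for an unobserved response;
- the back door formula $\tau_{xy}=\sigma_{xy\cdot c}/\sigma_{yy\cdot c}$, for an unobserved treatment;
- the formula $\tau_{yx}=\sigma_{ay\cdot c}/\sigma_{ax\cdot c}$, for an instrument $A$ given $\boldsymbol C$.

Their second theorem, in which both the treatment and the response are unobserved, follows as well. The deduction is theirs, with its divisor explicitly assumed to be non-zero.

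**THEOREM 2 (KCM)**

Suppose that the hypotheses of Theorem 1 hold, with the same $\boldsymbol Z$, when $(Y;X,U,W;\boldsymbol T)$ is $(X_1;U_1,U_2,W_1;\boldsymbol T_1)$ and when it is $(X_2;U_1,U_2,W_2;\{W_1\}\cup\boldsymbol T_2)$. If $U_1$ and $X_2$ are d-separated by $\{X_1\}\cup\boldsymbol Z$ and $\sigma_{u_1x_1\cdot z}\neq0$, then $\beta_{x_2x_1\cdot z}^2$ is identifiable. □

**PROOF OF THEOREM 2**

Since d-separation implies conditional independence (Pearl, 2000),

$$0=\sigma_{u_1x_2\cdot x_1z}=\sigma_{u_1x_2\cdot z}-\beta_{x_2x_1\cdot z}\,\sigma_{u_1x_1\cdot z}.$$

Thus $\beta_{x_2x_1\cdot z}^2=\sigma_{u_1x_2\cdot z}^2/\sigma_{u_1x_1\cdot z}^2$. The numerator and denominator are identifiable by Theorem 1 and (4). Q.E.D.

## 4 CONCLUSION

This paper obtained the criterion of KCM from the Markov property and one regression. We close with two comments on its relation to earlier work.

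First, the ingredients are known. With $\boldsymbol\lambda=\pm\boldsymbol b/\sqrt v$, equations (2) are the product equations solved by KCM, of the kind studied by Stanghellini (1997) and Vicard (2000). Recovering three quantities from their pairwise products goes back to Spearman's factor analysis (see Anderson and Rubin, 1956). The vector $\boldsymbol b$ consists of the classical regression weights for factor scores. Scaling a latent variable by setting a coefficient to one is also standard, although it is usually applied to a loading (Bollen, 1989). The contribution here is to carry out the whole argument in $(\boldsymbol b,v)$, using the scale-free form (1) of the target.

Second, this choice removes steps at each stage of the earlier argument.

| Stage | KCM | This paper |
|---|---|---|
| Deriving the equations | Variance decomposition, the Sherman–Morrison–Woodbury formula, and two regression lemmas | One coefficient of the log-density |
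| Solving them | Three squares, three ratios to reconcile signs, and seven cases | Equation (3) and one division rule |
| Returning to covariances | Inverting $\Sigma_{ss}^{-1}+\boldsymbol\lambda\boldsymbol\lambda'$ and subtracting the result from $\Sigma_{ss}$ | Substitution into (1) |

The original proof can also be shortened by quoting general results. One can use the Schur complement formula for the first stage, as in Chandrasekaran, Parrilo and Willsky (2012), and Vicard's odd cycle lemma for the second, as in Leung et al. (2016, proof of Lemma 3.2). That route still needs a partitioned inverse, the proof of the lemma, a separate treatment of zero entries of $\boldsymbol\lambda$, and the return from $\boldsymbol\lambda$ to $\Sigma_{sy}$. The proof above quotes neither result and never introduces $\Sigma_{ss\cdot y}$.
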